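# Influence Functions and Computation: Smooth Functionals Whose Efficient Estimation Is Possible but Intractable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the minimax rate for a smooth functional of an $s$-Hölder density in fixed dimension $d$ can be attained in polynomial time. First order influence function estimators have error $n^{-1/2}+n^{-2s/(2s+d)}$, while the classical lower bound is $n^{-1/2}+n^{-4s/(4s+d)}$. Assuming only that one-way functions exist, we construct one easily computed functional for which, at every $s$, the second rate is minimax and the first has the best exponent attainable in polynomial time. A variant can be estimated efficiently with no smoothness at all, yet has a polynomial-time $\sqrt n$-consistent estimator only when $s\ge d/2$. Assuming that noisy XOR is hard, we find such gaps also for a quartic integral, and for entropy and mutual information in latent class models.

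## 1 Introduction

Entropies, divergences and mutual informations can all be estimated by one method: plug in a density estimate, then add the sample mean of the influence function. Kandasamy et al. [1] developed this method for smooth functionals of one or several densities. For $s$-Hölder densities in dimension $d$, their bounds on the root mean squared error are

$$
\text{upper: }\ n^{-1/2}+n^{-\frac{2s}{2s+d}},\qquad\qquad \text{lower: }\ n^{-1/2}+n^{-\frac{4s}{4s+d}}. \tag{1}
$$

These differ when $s<d/2$. The authors ask whether the upper bound can be improved there, and expect second order corrections to do so at the cost of cubic running time.

Behind this lies a general question. Suppose that a functional and its influence function are easy to evaluate, and that an estimator better than the first order one exists. Can such an estimator always be computed? We show that it cannot, even for univariate densities. Our contributions are:

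1. We construct a functional for which the whole gap in (1) is computational. The lower bound is its minimax rate, and no polynomial-time estimator improves the exponent of the upper bound.
2. We construct a functional whose semiparametric efficiency bound is attained uniformly over all bounded densities. In polynomial time, it can be estimated at rate $n^{-1/2}$ if and only if $s\ge d/2$.
3. We show that gaps persist for infinitely differentiable functionals. For a quartic integral we determine both the minimax exponent and the polynomial-time exponent.
4. We show that Shannon entropy and mutual information have a dimension-free rate in latent class models, and that polynomial-time estimators cannot attain it.

The computational lower bounds assume one-way functions in items 1 and 2, and hardness of noisy XOR in items 3 and 4. The other bounds are unconditional. The first two functionals are built for the purpose. They satisfy the hypotheses of the first order analysis, but are not of the form $\int\nu(f)$.

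**History:** Bickel and Ritov [2] found the threshold $s=1/4$ for $\int f^2$ in one dimension, and showed in [3] that information bounds need not be attainable. Birgé and Massart [4], Laurent [5], and Kerkyacharian and Picard [6] obtained optimal estimators for integral functionals with smooth integrands. Later work treats higher order influence functions [7] and divergences [8, 9]. For general functionals of limited smoothness, Nemirovski [10] and Koltchinskii and Li [11] identify regimes in which no estimator is efficient. All these obstructions are information-theoretic. To our knowledge, no computational obstruction was known for an easily evaluated smooth functional on a Hölder ball.

## 2 Preliminaries

We observe $X_1,\dots,X_n$ i.i.d. with density $f$ on the torus $[0,1)^d$. Fix $L>1$ and $0<B'<1<B$. Let $\Sigma(s)$ be the set of densities with Hölder norm $\|f\|_{C^s}\le L$ and $B'\le f\le B$. Let $\mathcal B$ be the set of all densities bounded by $B$.

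We write $P_n$ for the sample mean, $P$ for the mean under $f$, and $\|Z\|_{\mathbb P}=(\mathbb EZ^2)^{1/2}$. The risk of an estimator is
$$R(\hat T,\mathcal F)=\sup_{f\in\mathcal F}\|\hat T-T(f)\|_{\mathbb P}.$$
Constants $c,C$ never depend on $n$ or $f$.

**Definition 1.** A functional $T:L_2\to\mathbb R$ is *smooth* if it has a Fréchet gradient $T'(f)\in L_2$ with
$$\|T'(f)-T'(g)\|_2\le C\|f-g\|_2,\qquad \|T'(f)\|_\infty\le C(1+\|f\|_\infty).$$
Its influence function is $\psi(x;f)=T'(f)(x)-\int T'(f)f$. It is *computable* if, given access to the values of a function $f$ with $\|f\|_{C^1}\le K$, both $T(f)$ and $T'(f)(x)$ can be computed to accuracy $1/K$ in time polynomial in $K$.

**Definition 2.** An estimator is *efficient* on $\mathcal F$ if
$$\sup_{f\in\mathcal F}\sqrt n\,\|\hat T-T(f)-P_n\psi(\cdot;f)\|_{\mathbb P}\to0 .$$

We use "efficient" only in this statistical sense. A polynomial-time estimator reads polynomially many binary digits of the sample. Our lower bounds hold for all randomised circuits of size polynomial in $n$, which may be tailored to $T$ and to the class. Two sequences of distributions are *indistinguishable* if, for every polynomial-size circuit family, the difference of the acceptance probabilities tends to zero.

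**Assumption 3 (One-way functions).** There is a one-way function secure against polynomial-size circuits.

By Håstad et al. [12], this yields a pseudorandom generator. That is a polynomial-time map $G:\{\pm1\}^\kappa\to\{\pm1\}^{\kappa^2}$ such that polynomial-size circuits distinguish its output on a uniform seed from a uniform string with advantage $O(\kappa^{-p})$ for every $p$.

In *noisy $d$-XOR*, a secret $u\in\{\pm1\}^N$ is drawn uniformly. One sees $n$ independent equations $(S,y)$, where $S$ is a uniform $d$-subset of $[N]$ and $y$ is a sign with mean $\delta\prod_{i\in S}u_i$.

**Assumption 4 (Noisy XOR).** Let $d\ge3$ and $\epsilon>0$. If $\delta\le1/2$, $n\le N^d$ and $n\delta^2\le N^{d/2-\epsilon}$, then the equations are indistinguishable from those with $\delta=0$.

This is the usual conjectured threshold [13; 14, Section 2.1], stated here for circuits and vanishing advantage.

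## 3 Estimating Functionals

Let $\hat f$ be a kernel density estimate from the first half of the sample, with a smooth kernel of sufficiently high order and bandwidth $n^{-1/(2s+d)}$. The data-split estimator analysed in [1] is
$$\hat T_{\rm DS}=T(\hat f)+\frac2n\sum_{i>n/2}\psi(X_i;\hat f).$$
For smooth $T$, its conditional bias is $O(\|\hat f-f\|_2^2)$ and its conditional variance is $O((1+\|\hat f\|_2^2)/n)$. Since $\mathbb E\|\hat f-f\|_2^4\le Cn^{-4s/(2s+d)}$, it attains the upper bound in (1). If $T$ is computable, it runs in polynomial time.

The lower bound in (1) perturbs the uniform density by bumps with random signs. Our functionals will detect whether the signs were instead produced by iterating $G$. This is easy to check from the density and hard to check from a sample. However, there are so few such sign patterns that exhaustive search can check it from a small sample.

**Coordinates.** Take a $C^d$ Daubechies wavelet [15]. Rescale it by a power of two to a function $\phi$ supported in $[0,1]$ with $\int\phi^2=1$. Put $\varphi=\phi^{\otimes d}$ and $\varphi_{j,i}(x)=\varphi(2^jx-i)$, where $i$ indexes the $k_j=2^{jd}$ dyadic cells of side $2^{-j}$. These functions have mean zero and are orthogonal over all $(j,i)$. Define
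$$\theta_j(f)=\Big(k_j\int f\varphi_{j,i}\Big)_i\in\mathbb R^{k_j}.$$
On $\mathbb R^k$ we use $\langle x,y\rangle=k^{-1}\sum_ix_iy_i$ and $\|x\|^2=\langle x,x\rangle$. Products, quotients and absolute values of vectors are taken entrywise. Bessel's inequality gives $\|\theta_j(f)\|\le\|f\|_2$, and clearly $\|\theta_j(f)\|_\infty\le\|f\|_\infty$. For $0<s\le d$, vanishing moments and scaling give
$$
\|\theta_j(f)\|_\infty\le C2^{-js}\|f\|_{C^s},\qquad \Big\|\sum_iz_i\varphi_{j,i}\Big\|_{C^s}\le C2^{js}\|z\|_\infty . \tag{2}
$$

**Parameters.** Fix a polynomial-time computable sequence of rationals $\sigma_m\in(0,d/2]$ that has every point of $[0,d/2]$ as a limit point. We use the levels $j=2^mq$ with $m\ge2$ and $q$ odd, and set
$$\kappa_j=2^q,\qquad b_j=\kappa_j^2,\qquad a_j=2^{-\lceil j\sigma_m\rceil},\qquad \omega_j=\frac1{j^3\kappa_j}.$$
We drop the index $j$ when it is fixed. Note that $4\le b\le\sqrt k$.

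**Chains.** Divide the $k$ coordinates into $M=k/b$ consecutive blocks. View a block $x\in\{\pm1\}^b$ as a $\kappa\times\kappa$ matrix, and let $\rho(x)\in\{\pm1\}^\kappa$ be its vector of row products. The *successor* of $x$ is $\Gamma(x)=G(\rho(x))$. A *chain* is a vector of the form
$$c=(0,\dots,0,\;x,\;\Gamma(x),\;\Gamma(\Gamma(x)),\dots)\in\{0,\pm1\}^k$$
with between $0$ and $M$ initial zero blocks. The set $\mathcal C$ of chains has $1+M2^b$ elements. Define
$$
q_c(\theta)=\Big\langle|c|,\ \frac{a^2}b-(\theta-ac)^2\Big\rangle,\qquad \Phi=\max_{c\in\mathcal C}q_c,\qquad F(\theta)=\min_y\big\{\Phi(y)+2\|y-\theta\|^2\big\}. \tag{3}
$$
Thus $\Phi$ rewards closeness to a long chain, and $F=F_j$ is a smoothed version of $\Phi$.

**The functionals.** For a set $\mathcal J$ of levels, let $\Psi_{\mathcal J}(f)=\sum_{j\in\mathcal J}\omega_jF_j(\theta_j(f))$. Let $\mathcal J_0$ contain all the levels above, and let $\mathcal J_1$ contain those with $\sigma_m\ge d/4$. We study
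$$T_0(f)=\int f^2+\Psi_{\mathcal J_0}(f),\qquad\qquad T_1(f)=\Psi_{\mathcal J_1}(f).$$
Neither depends on $n$ or on the class of densities.

**An estimator by exhaustive search.** Let $\mathcal K$ be the convex hull of the pairs $(|c|,c)$, $c\in\mathcal C$. Lemma 11 shows that
$$
F(\theta)=\max_{(w,v)\in\mathcal K}\Big\{\gamma(w,v)+4a\Big\langle\frac v{2-w},\theta\Big\rangle-2\Big\langle\frac w{2-w},\theta^2\Big\rangle\Big\}, \tag{4}
$$
where $\gamma(w,v)=-a^2\langle1,(1-1/b)w+v^2/(2-w)\rangle$. In (4), replace $\theta_i$ and $\theta_i^2$ by the unbiased estimates
$$\hat\theta_i=kP_n\varphi_{j,i},\qquad \hat\tau_i=\frac{k^2}{n(n-1)}\sum_{t\ne t'}\varphi_{j,i}(X_t)\varphi_{j,i}(X_{t'}),$$
and clip the result to $[0,a^2]$. This defines $\hat F_j$ when $k_j>n^{1/8}$. For the other levels put $\hat F_j=F_j(\hat\theta)$. Finally, let $\hat\Psi_{\mathcal J}=\sum_{j\in\mathcal J}\omega_j\hat F_j$.

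## 4 Analysis

Our first result identifies the gap in (1) as a computational one.

**Theorem 5 (Minimax and polynomial-time rates for $T_0$).** Let $d\ge1$ and suppose Assumption 3 holds. Then $T_0$ is smooth and computable, and for every $s>0$:

1. $\inf_{\hat T}R(\hat T,\Sigma(s))\asymp n^{-1/2}+n^{-4s/(4s+d)}$. An efficient estimator exists if $s>d/4$.
2. $\hat T_{\rm DS}$ runs in polynomial time and has risk $O(n^{-1/2}+n^{-2s/(2s+d)})$.
3. If $s<d/2$ and $\epsilon>0$, every polynomial-time estimator satisfies, for all large $n$,
$$R(\hat T,\Sigma(s))\ge n^{-\frac{2s}{2s+d}-\epsilon}.$$

For $T_1$, smoothness of the density is needed only for computation.

**Theorem 6 (Efficiency without smoothness for $T_1$).** Let $d\ge1$ and suppose Assumption 3 holds. Then $T_1$ is smooth and computable, and $\hat\Psi_{\mathcal J_1}$ is efficient on $\mathcal B$, with risk $O(n^{-1/2})$. If $s<d/2$, $\bar s=\max(s,d/4)$ and $\epsilon>0$, every polynomial-time estimator satisfies, for all large $n$,
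$$R(\hat T,\Sigma(s))\ge n^{-\frac{2\bar s}{2\bar s+d}-\epsilon}.$$
Consequently, risk $O(n^{-1/2})$ on $\Sigma(s)$ is attainable in polynomial time if and only if $s\ge d/2$.

The two thresholds could not be further apart, because $\hat T_{\rm DS}$ has risk $O(n^{-1/2})$ for every smooth computable functional once $s\ge d/2$.

Some complexity assumption is unavoidable here. The estimators need only levels with $k_j$ polynomial in $n$, and by Carathéodory's theorem the maximum defining $\hat F_j$ has a witness of polynomial size. They would therefore run in polynomial time if $\mathsf P=\mathsf{NP}$.

We next turn to polynomial functionals whose definitions involve no generator. For $d=3$, let
$$\Lambda(h_1,h_2,h_3,h_4)=\int h_1(x,y,z)\,h_2(x,y',z')\,h_3(x',y,z')\,h_4(x',y',z),$$
where the integral is over all six variables. Any two factors share exactly one variable. Write $Q(f)=\Lambda(f,f,f,f)$.

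Let $E_j$ average over dyadic intervals of length $2^{-j}$, and let $D_0=E_0$ and $D_j=E_j-E_{j-1}$ be the Haar projections. Put $Q_{\rm diag}(f)=\sum_{j\ge0}Q(D_j^{\otimes3}f)$.

**Theorem 7 (Quartic functionals).** Let $d=3$ and $\epsilon>0$.

1. For $s<1/4$, the minimax risk for $Q$ on $\Sigma(s)$ lies between $cn^{-3s/(2s+1)}$ and $Cn^{-3s/(2s+1)}\log^6n$. A polynomial-time estimator attains the slower rate $n^{-8s/(4s+3)}\log^6n$.
2. $Q_{\rm diag}$ can be estimated with risk $O(n^{-1/2})$ if $s>1/6$. This can be done in polynomial time if $s>1/4$.
3. Under Assumption 4, for $s<1/4$, every polynomial-time estimator of either functional has risk at least $n^{-8s/(4s+3)-\epsilon}$ for all large $n$.

The standard information-theoretic functionals show the same behaviour once the model has latent structure. Let $\mathcal L(s)$ consist of the members of $\Sigma(s)$ that are mixtures of $r$ product densities.

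**Theorem 8 (Entropy and mutual information).** Fix $d\ge3$, $r\ge2^{d-1}$ and $\epsilon>0$. Let $T$ be the Shannon entropy, or the mutual information between the first coordinate and the others. Some estimator satisfies
$$R(\hat T,\mathcal L(s))\le C\big(n^{-1/2}+(\log n/n)^{\frac{2s}{2s+1}}\big).$$
Under Assumption 4, for $s<d/4$, every polynomial-time estimator has risk at least $n^{-4s/(4s+d)-\epsilon}$ for all large $n$.

| Functional | Class | Rate $n^{-1/2}$ attainable | Attainable in polynomial time |
|---|---|---|---|
| $T_0$ | $\Sigma(s)$ | iff $s\ge d/4$ | iff $s\ge d/2$ |
| $T_1$ | $\Sigma(s)$ | for all $s$ | iff $s\ge d/2$ |
| $Q_{\rm diag}$ | $\Sigma(s)$, $d=3$ | if $s>1/6$ | if $s>1/4$, not if $s<1/4$ |
| Entropy, mutual information | $\mathcal L(s)$ | if $s>1/2$ | not if $s<d/4$ |

*Table 1: Thresholds for the parametric rate, under the assumptions of Theorems 5–8.*

## 5 Comparison with Other Approaches

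One-way functions were used to separate statistical from computational sample complexity in learning by Decatur et al. [16] and Shalev-Shwartz et al. [17]. Gaps based on planted or random constraint problems are known for sparse PCA [18] and tensor completion [19, 20]. In these works the ambient dimension grows. In Theorems 5–7 the dimension and the functional are fixed, the model is convex, and the density itself can be estimated optimally in polynomial time.

Several of our tools are borrowed. Parities protect a secret from noisy observation [21]. Composing them with a generator gives an exposure-resilient function [22], and iterating such a step is the idea behind leakage-resilient stream ciphers [23]. The smoothing in (3) is Moreau's [24]. The additional ingredient is the maximum over starting blocks in (3). It makes $\Phi$ computable at every point, although $\Gamma$ cannot be inverted, while keeping $\Phi$ a maximum of few quadratic functionals.

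For Theorem 7 we truncate a multilinear expansion in the manner of [6, 7], and combine this with the counting argument for linear hypergraphs [25]. Contractions such as $\Lambda$ are studied for tensor PCA in [26]. Theorem 8 uses the fact, known from [27], that low rank removes the curse of dimensionality in density estimation.

## 6 Conclusion

An efficiency bound can be attainable and still be out of computational reach. Under the hypotheses of the first order theory, no general polynomial-time method can lower the threshold $d/2$ or improve the exponent of the data-split estimator, even on functionals for which better estimators exist. We do not know whether a cubic functional can exhibit a gap.

# Appendix

## A Auxiliary Results

**Lemma 9.** For $H$ functions bounded by a constant, $\big\|\max_h|(P_n-P)h|\big\|_{\mathbb P}\le C\sqrt{\log(2H)/n}$.

*Proof.* Integrate the tail bound given by Hoeffding's inequality and a union bound. ∎

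**Lemma 10 (Le Cam's method).**

(a) Suppose $\mathcal F$ contains the uniform density $1$. Suppose a prior $\pi$ on $\mathcal F$ satisfies $T(f)\ge T(1)+\Delta$ almost surely and $\mathbb E_{f,f'\sim\pi}(\int ff')^n\le C$. Then every estimator has risk at least $c\Delta$.

(b) Let $\pi_0,\pi_1$ be priors on $\mathcal F$ whose samples of size $n$ are indistinguishable. Let $t$ be bounded and $\Delta\ge n^{-C}$. Suppose that, with probability $1-o(1)$, $T\le t$ under $\pi_0$ and $T\ge t+\Delta$ under $\pi_1$. Then every polynomial-time estimator has risk at least $\Delta/6$ for large $n$.

*Proof.* (a) The expectation in the hypothesis is the second moment of the likelihood ratio of the mixture to the uniform law. By Cauchy–Schwarz, $\Delta-R\le\mathbb E_\pi[\hat T-T(1)]\le\sqrt C\,R$.

(b) Compare $\hat T$ with a dyadic rational in $(t+\Delta/3,t+2\Delta/3)$. If $R<\Delta/6$, Markov's inequality shows that this test errs with probability at most $1/4+o(1)$ under each prior. By indistinguishability, this happens for only finitely many $n$. ∎

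## B Analysis of the Functionals

**Lemma 11.** At each level:

(a) $\Phi(\theta)$ and a maximising chain can be computed in polynomial time.

(b) $0\le F\le\Phi\le a^2/b$ and $F(\theta)\le2\|\theta\|^2$. If $\|\theta\|_\infty\le a/2$, then $F(\theta)=0$.

(c) $F$ is differentiable, and its gradient with respect to $\langle\cdot,\cdot\rangle$ is $12$-Lipschitz.

(d) Identity (4) holds, and $\|\nabla F(\theta)\|_\infty\le12\|\theta\|_\infty$.

*Proof.* (a) Take a maximising chain $c$ with the smallest support, and suppose $c\neq0$. Zeroing its first nonzero block gives another chain, so that block contributes a positive amount to $q_c$. This means that $\sum_i(\theta_i-ac_i)^2<a^2$ over the block, which forces $c_i=\operatorname{sign}\theta_i$ there. The rest of $c$ is obtained by applying $\Gamma$. There is thus one candidate for each starting block, together with $c=0$.

(b) We have $q_0=0$ and $q_c\le a^2/b$. Taking $y=\theta$ in (3) gives $0\le F\le\Phi$. If $\|\theta\|_\infty\le a/2$ and $c_i\ne0$, then $(\theta_i-ac_i)^2\ge a^2/4\ge a^2/b$, so $\Phi(\theta)=0$. In particular $\Phi(0)=0$, and taking $y=0$ gives $F(\theta)\le2\|\theta\|^2$.

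(c) The function $h(y)=\Phi(y)+\|y\|^2$ is a maximum of convex quadratics, and
$$F(\theta)=\min_y\{h(y)+\|y-2\theta\|^2\}-2\|\theta\|^2. \tag{5}$$
For convex $h$, the function $u\mapsto\min_y\{h(y)+\|y-u\|^2\}$ has gradient $2(u-y_u)$, where the unique minimiser $y_u$ is $1$-Lipschitz in $u$ [24]. Hence the minimiser $y(\theta)$ in (5) is $2$-Lipschitz, and $\nabla F(\theta)=4(\theta-y(\theta))$.

(d) Expanding $q_c$ gives
$$F(\theta)=\min_y\max_{(w,v)\in\mathcal K}\big\{\langle w,\ a^2/b-a^2-y^2\rangle+2a\langle v,y\rangle+2\|y-\theta\|^2\big\}.$$
The objective is strongly convex in $y$, since $0\le w\le1$, and is affine on the compact convex set $\mathcal K$. It therefore has a saddle point. For fixed $(w,v)$ the minimiser is $y=(2\theta-av)/(2-w)$, and substituting it gives (4).

At the saddle point, $\theta-y(\theta)=(av-w\theta)/(2-w)$. Hence $\|\nabla F(\theta)\|_\infty\le4(a+\|\theta\|_\infty)$, which proves the claim if $\|\theta\|_\infty>a/2$. Otherwise $\theta$ minimises $F$ by (b), and the gradient is zero. ∎

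**Lemma 12.** $T_0$ and $T_1$ are smooth and computable.

*Proof.* The claim is clear for $\int f^2$. The $L_2$ gradient of $F_j\circ\theta_j$ is $\sum_i(\nabla F_j)_i\varphi_{j,i}$. Its $L_2$ norm is $\|\nabla F_j\|$, and its supremum norm is at most $C\|\nabla F_j\|_\infty$. Smoothness follows from Lemma 11 and $\sum_j\omega_j<\infty$.

Now let $\|f\|_{C^1}\le K$. By (2) and Lemma 11, the levels with $2^j>CK^2$ contribute at most $1/(2K)$ to the value and to the gradient. At the other levels, $k_j$ is polynomial in $K$. The cascade algorithm for $\phi$ and numerical integration give $\theta_j(f)$ to any inverse polynomial accuracy in polynomial time.

Problem (5) is strongly convex, and its minimiser satisfies $\|y-\theta\|\le1$ because $F\le1$. Lemma 11(a) supplies values and subgradients of $h$. The projected subgradient method therefore finds $F(\theta)$ and $y(\theta)$ to any inverse polynomial accuracy in polynomial time. ∎

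## C Analysis of the Exhaustive Search Estimator

**Lemma 13.** Let $0<s'\le d/4$, and suppose $a_j\le C2^{-js'}$ for all $j\in\mathcal J$. Then
$$\sup_{f\in\mathcal B}\big\|\hat\Psi_{\mathcal J}-\Psi_{\mathcal J}(f)-(P_n-P)\Psi_{\mathcal J}'(f)\big\|_{\mathbb P}\le \frac{C\,n^{-4s'/(4s'+d)}}{\log n}.$$

*Proof.* First consider a level with $k>n^{1/8}$. For $(w,v)\in\mathcal K$, the vector $w$ is nondecreasing, constant on blocks, and takes values in $[0,1]$. The same is true of $w/(2-w)$ and $1/(2-w)$, so both are convex combinations of the vectors $|c|$. Since $|c|c'$ is a chain whenever $c,c'$ are chains, $v/(2-w)$ is a convex combination of chains. By (4),
$$|\hat F-F(\theta)|\le4a\max_{c\in\mathcal C}|\langle c,\hat\theta-\theta\rangle|+2\max_{c\in\mathcal C}|\langle|c|,\hat\tau-\theta^2\rangle|. \tag{6}$$

In the first term, $\langle c,\hat\theta-\theta\rangle=(P_n-P)\sum_ic_i\varphi_{j,i}$, and these functions are bounded by $\|\varphi\|_\infty$. By Lemma 9, this term has norm at most $C\sqrt{(b+j)/n}\le C\kappa jn^{-1/2}$.

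For the second term, let $e_i=\sqrt k\,\varphi_{j,i}$, which are orthonormal. For a set $I$ of coordinates, $k^{-1}\sum_{i\in I}\hat\tau_i$ is the U-statistic with kernel $\sum_{i\in I}e_i\otimes e_i$. By the Hoeffding decomposition, its variance is at most
$$\frac{4B}n\sum_{i\in I}\Big(\int fe_i\Big)^2+\frac{2B^2|I|}{n(n-1)}.$$
Summed over the dyadic intervals $I$ of any one length, these variances total at most $C(1/n+k/n^2)$. The support of a chain is a disjoint union of dyadic intervals, with at most one of each of the $jd+1$ lengths. So the second term has norm at most $Cj(n^{-1/2}+\sqrt k/n)$.

Clipping also gives $|\hat F-F|\le a^2$. Therefore
$$\omega_j\|\hat F_j-F_j\|_{\mathbb P}\le\frac C{j^2}\Big(n^{-1/2}+\min\big\{2^{-2js'},\,2^{jd/2}/n\big\}\Big)\le\frac C{j^2}\,n^{-\frac{4s'}{4s'+d}}.$$
The contribution of this level to $(P_n-P)\Psi'_{\mathcal J}(f)$ has norm at most $Cj^{-2}n^{-1/2}$. These levels have $j\ge c\log n$, so summing over them gives the stated bound.

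At a level with $k\le n^{1/8}$, the contribution to $(P_n-P)\Psi'_{\mathcal J}(f)$ is $\omega_j\langle\nabla F(\theta),\hat\theta-\theta\rangle$. By Lemma 11(c), the remainder is at most $6\omega_j\|\hat\theta-\theta\|^2$. Each $\hat\theta_i$ is a mean of variables bounded by $Ck$, so the remainder has norm at most $C\omega_jk^2/n\le C\omega_jn^{-3/4}$. ∎

**Proof of the upper bounds in Theorems 5 and 6.** The claims for $\hat T_{\rm DS}$ follow from Lemma 12 and Section 3. For $T_1$, apply Lemma 13 with $s'=d/4$.

For $T_0$, put $s'=\min(s,d/4)$. By (2), $\|\theta_j(f)\|_\infty\le C_02^{-js'}$ on $\Sigma(s)$. At levels with $a_j\ge2C_02^{-js'}$, both $F_j$ and its gradient therefore vanish on $\Sigma(s)$. Discard these levels and apply Lemma 13 to the rest.

For $\int f^2$, use the projection U-statistic [5] on the lowest $k\asymp n^{2d/(4s+d)}$ Fourier frequencies. Its bias is $O(k^{-2s/d})$, its degenerate part has norm $O(\sqrt k/n)$, and its linear part is within $O(k^{-s/d}n^{-1/2})$ of $2(P_n-P)f$. It thus has risk $O(n^{-1/2}+n^{-4s/(4s+d)})$ and is efficient for $s>d/4$. ∎

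## D Proofs of Lower Bounds (Theorems 5 and 6)

### D.1 The minimax bound for $T_0$

Let $f_t=1+t\cos(2\pi x_1)$. For $|t|$ below a small constant $t_0$, we have $f_t\in\Sigma(s)$ and, by (2), $\|\theta_j(f_t)\|_\infty\le C|t|2^{-jd}\le a_j/2$ at every level. Hence $T_0(f_t)=1+t^2/2$. The two-point argument at $t_0$ and $t_0(1-n^{-1/2})$ gives the bound $cn^{-1/2}$.

For $s\le d/4$, take the least $j$ with $2^{j(4s+d)}\ge n^2$, and let $\eta=c2^{-js}$. Let $f=1+\eta\sum_iz_i\varphi_{j,i}$ with independent uniform signs $z_i$. Then $f\in\Sigma(s)$, and $T_0(f)\ge T_0(1)+\eta^2$ because $\Psi_{\mathcal J_0}\ge0=\Psi_{\mathcal J_0}(1)$. Also
$$\mathbb E(1+\eta^2\langle z,z'\rangle)^n\le\exp\{n^2\eta^4/(2k_j)\}\le e.$$
Lemma 10(a) gives the bound $cn^{-4s/(4s+d)}$. ∎

### D.2 The polynomial-time bound

Fix $m\ge2$ with $\sigma=\sigma_m>s$. For $T_1$, also require $\sigma\ge d/4$. Let $j$ be the least odd multiple of $2^m$ with $2^{j(2\sigma+d)}\ge8n$. Then
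$$2^j\asymp n^{1/(2\sigma+d)},\qquad na^2\le k/8,$$
and $n$ and $k$ are bounded by fixed powers of $\kappa$.

For $z=(z^1,\dots,z^M)\in\{\pm1\}^k$, let $f_z=1+a\sum_iz_i\varphi_{j,i}$. By (2), $f_z\in\Sigma(s)$ for large $n$. Let $\pi_0$ draw $z$ uniformly. Let $\pi_1$ draw $z^1$ uniformly and set $z^{l+1}=\Gamma(z^l)$ for all $l$.

**Lemma 14 (Separation).** Under $\pi_1$, $F(az)=a^2/b$. Under $\pi_0$, $F(az)\le a^2/k$ with probability at least $1-M2^{-b}$.

*Proof.* Under $\pi_1$, $z$ is a chain, so $\Phi(y)\ge a^2/b-\|y-az\|^2$ for all $y$. By (3), $F(az)\ge a^2/b$, and Lemma 11(b) gives equality.

Under $\pi_0$, with the stated probability, $z^{l+1}\ne\Gamma(z^l)$ for all $l$. Then no chain agrees with $z$ on two consecutive blocks. A nonzero block of $c$ contributes $a^2/k$ to $q_c(az)$ if it agrees with $z$, and at most $-3a^2/k$ otherwise. Hence $F(az)\le\Phi(az)\le a^2/k$. ∎

**Lemma 15 (Indistinguishability).** Samples of size $n$ under $\pi_0$ and $\pi_1$ are indistinguishable.

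*Proof.* A sample from $f_z$ can be generated in two steps. First give each observation a uniform cell label, independently of $z$. Then draw the rescaled position of each observation in cell $i$ from the density $1+az_i\varphi$. Let $n_i$ be the number of observations in cell $i$.

Let $H_l$ be the law of the sample when $z^1,\dots,z^l$ are independent and uniform, and each later block is the successor of the one before. Thus $H_1$ corresponds to $\pi_1$ and $H_M$ to $\pi_0$. Define $H_l'$ in the same way as $H_l$, except that $z^{l+1}=G(U)$ for a fresh uniform seed $U$.

*Step 1: $H_l$ and $H_l'$ are close in total variation.* Let $Y$ consist of all cell labels and of the positions of the observations in the first $l$ blocks. The rest of the sample is obtained by applying the same random map to $(Y,\rho(z^l))$ under $H_l$ and to $(Y,U)$ under $H_l'$.

Given $Y$, the entries of $z^l$ are independent, with means $\mu_i$ say. The row products are then independent too, so
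$$\mathrm{TV}(H_l,H_l')\le\sum_{\text{rows}}\mathbb E\prod_{i\in\text{row}}|\mu_i|.$$
Given the labels, the $\mu_i$ are independent, and $\mathbb E|\mu_i|$ is the total variation distance between the two laws $(1\pm a\varphi)^{\otimes n_i}$. We have $(\sqrt{1+t}-\sqrt{1-t})^2\le2t^2$ for $|t|\le1$. The Hellinger bound on total variation therefore gives $\mathbb E|\mu_i|\le\sqrt{2n_ia^2}$.

For $\kappa$ distinct cells, the multinomial counts satisfy $\mathbb E\prod_in_i\le(n/k)^\kappa$. By Jensen's inequality,
$$\mathrm{TV}(H_l,H_l')\le\kappa\,(2na^2/k)^{\kappa/2}\le\kappa2^{-\kappa}.$$

*Step 2: $H_l'$ and $H_{l+1}$ are computationally close.* Given a string $x\in\{\pm1\}^b$, draw $z^1,\dots,z^l$ uniformly, set $z^{l+1}=x$, continue with $\Gamma$, and draw a sample from $f_z$. The result has law $H_l'$ if $x=G(U)$, and law $H_{l+1}$ if $x$ is uniform.

This procedure can be carried out to total variation error $k^{-2}$ by a circuit of size polynomial in $\kappa$, using a table of $\varphi$ on a polynomially fine grid. The security of $G$ then shows that any polynomial-size circuit family distinguishes $H_l'$ from $H_{l+1}$ with advantage $O(k^{-2})$. The bound is uniform in $l$ and $n$, because the worst pair can be hard-wired for each $\kappa$.

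Summing both steps over $l<M\le k$ bounds the total advantage by $k\kappa2^{-\kappa}+O(1/k)$, which tends to zero. ∎

We now complete the proof. By orthogonality, $\theta_j(f_z)=az$ and the coefficients at every other level vanish. Moreover $\int f_z^2=1+a^2$ for all $z$. By Lemma 14, the values of either functional under the two priors are separated, with probability $1-o(1)$, by
$$\Delta=\frac{\omega_ja^2}{2b}=\frac{a^2}{2j^3\kappa^3}\asymp\frac{n^{-(2\sigma+3\cdot2^{-m})/(2\sigma+d)}}{\log^3n}.$$
By Lemmas 15 and 10(b), every polynomial-time estimator has risk at least $\Delta/6$ for large $n$. Finally, we may take $m$ arbitrarily large with $\sigma_m$ just above $s$ for $T_0$, or just above $\bar s$ for $T_1$. ∎

## E Proofs of Theorems 7 and 8

### E.1 Upper bounds for the quartic functionals

We may assume $s<1$. Assign a level $j_e\ge0$ to each of the six variables $e$ of $\Lambda$, and write $\mathbf j=(j_e)$. For $v=1,\dots,4$, let $f_v$ be the result of applying $D_{j_e}$ to $f$ in each of the three variables of the $v$th factor. Let $N_v$ be the largest of the corresponding numbers $2^{j_e}$. Hölder continuity gives $\|f_v\|_\infty\le C_1N_v^{-s}$.

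The Haar expansion of $f$ converges absolutely, and terms that assign different levels to a shared variable vanish by orthogonality. Hence
$$Q(f)=\sum_{\mathbf j}\Lambda(f_1,f_2,f_3,f_4),\qquad|\Lambda(f_1,f_2,f_3,f_4)|\le C(N_1N_2N_3N_4)^{-s}. \tag{7}$$
Exactly $(J+1)^6$ indices have $\max_vN_v\le2^J$.

Split the sample into four parts. Let $\hat f_v$ be the unbiased projection estimate of $f_v$ from the $v$th part, and let $\xi_v=\hat f_v-f_v$. We need two estimates.

*A variance bound.* Let $S$ be a set of $p\ge1$ factors. Put $\xi_v$ in the positions $v\in S$ and fixed bounded functions $h_v$ in the others. Then
$$\mathbb E\,\Lambda(\xi_S,h_{S^c})^2\le Cn^{-p}\prod_{v\in S}N_v^{(p-1)/2}\prod_{v\notin S}\|h_v\|_\infty^2. \tag{8}$$
Indeed, the $\xi_v$ are independent and centred, with covariance operators at most $C/n$ times the corresponding projections. So the left side is at most $Cn^{-p}$ times the sum of $\Lambda^2$ over tensor Haar basis functions, of the prescribed levels, in the positions $S$. A variable shared by $v,v'\in S$ forces two Haar functions to coincide, and contributes a factor at most $2^{j_e}\le\sqrt{N_vN_{v'}}$. By Bessel's inequality, the sum over the variables shared between $S$ and $S^c$ is at most $\prod_{v\notin S}\|h_v\|_\infty^2$. This proves (8).

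*A cut norm bound.* Let $\|h\|_\square=\sup\int h\cdot(g_1\otimes g_2\otimes g_3)$, where the supremum is over $\|g_l\|_\infty\le1$. Once the three variables absent from $h_4$ are fixed, $h_1,h_2,h_3$ each depend on a different single variable of $h_4$. Therefore
$$|\Lambda(h_1,h_2,h_3,h_4)|\le\|h_1\|_\infty\|h_2\|_\infty\|h_3\|_\infty\|h_4\|_\square, \tag{9}$$
and likewise in the other positions.

The supremum defining $\|\xi_v\|_\square$ is attained among $2^{3N_v}$ triples of sign-valued step functions. Each triple gives a centred sample mean of a function bounded by $8$. Let $\tilde f_v$ minimise $\|h-\hat f_v\|_\square$ over step functions $h$ of mesh $1/N_v$ with $\|h\|_\infty\le C_1N_v^{-s}$. Since $f_v$ is feasible, Lemma 9 gives
$$\big\|\,\|\tilde f_v-f_v\|_\square\big\|_{\mathbb P}\le2\big\|\,\|\xi_v\|_\square\big\|_{\mathbb P}\le C\sqrt{N_v/n}. \tag{10}$$

**Polynomial-time estimator of $Q$.** Let $A=n^{8/(4s+3)}$. Sum $\Lambda(\hat f_1,\hat f_2,\hat f_3,\hat f_4)$ over the $O(\log^6n)$ indices with $N_1N_2N_3N_4\le A$. All grids have polynomial size. By (7), the bias is $O(A^{-s}\log^6n)$. By (8), each term has variance at most
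$$C\sum_{p=1}^4n^{-p}A^{(p-1)/2}\le C(n^{-1}+A^{3/2}n^{-4}).$$
Since $A^{-s}=A^{3/4}n^{-2}=n^{-8s/(4s+3)}$, the stated rate follows.

**Minimax estimator of $Q$.** For each $\mathbf j$, relabel the factors so that $N_4$ is smallest, and write $\Pi=N_1N_2N_3$. Let $A=n^{3/(2s+1)}$, and sum $\Lambda(\hat f_1,\hat f_2,\hat f_3,\tilde f_4)$ over the indices with $\Pi\le A$. The omitted terms total $O(A^{-s}\log^6n)$.

Given $\tilde f_4$, a retained term has mean $\Lambda(f_1,f_2,f_3,\tilde f_4)$. By (8), its conditional variance is at most $C(n^{-1}+An^{-3})$. By (9), (10) and $N_4\le\Pi^{1/3}$, its conditional bias has norm at most
$$C\,\Pi^{1/6-s}n^{-1/2}\le C(n^{-1/2}+n^{-4s/(2s+1)}).$$
Since $A^{-s}=(An^{-3})^{1/2}=n^{-3s/(2s+1)}$, the stated rate follows.

**Estimators of $Q_{\rm diag}$.** This functional is the part of (7) in which all six levels equal some $j$. Write $N=2^j$. By (9) and (10), $\Lambda(\tilde f_1,\dots,\tilde f_4)$ estimates the $j$th term with error $CN^{1/2-3s}n^{-1/2}$. These errors sum to $O(n^{-1/2})$ if $s>1/6$.

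For $s>1/4$, sum $\Lambda(\hat f_1,\dots,\hat f_4)$ over $N\le\sqrt n$ instead. The bias is $O(n^{-2s})$. By (8), the $j$th term has standard deviation at most $Cn^{-1/2}\{N^{-s}+(N^2/n)^{3/2}\}$, and these again sum to $O(n^{-1/2})$. ∎

### E.2 Upper bound for entropy and mutual information

Project $f\in\mathcal L(s)$ onto the trigonometric polynomials of degree at most $N$ in each variable. The $L_2$ error is $O(N^{-s})$. The projection is a sum of $r$ product functions, so it lies in a tensor product of $d$ subspaces, each of dimension at most $r$. It is therefore described by $d$ orthonormal frames in $\mathbb R^{2N+1}$ and at most $r^d$ bounded coefficients. Discretising these shows that $\mathcal L(s)$ contains a $CN^{-s}$-net in $L_2$ of cardinality at most $\exp(CN\log N)$.

Using half the sample, let $\hat f$ minimise $\int g^2-2P_ng$ over this net. Let $g_0$ be the point of the net nearest to $f$, and put $\lambda=(N\log N+t)/n$. By Bernstein's inequality and a union bound, with probability at least $1-e^{-t}$,
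$$\|\hat f-f\|_2^2-\|g_0-f\|_2^2\le2(P_n-P)(\hat f-g_0)\le C\big(\sqrt\lambda\,\|\hat f-g_0\|_2+\lambda\big).$$
On this event, $\|\hat f-f\|_2^2\le C(N^{-2s}+\lambda)$.

Estimate the entropy by the mean of $-\log\hat f$ over the other half of the sample. The conditional variance is $O(1/n)$, and the conditional bias is $\mathrm{KL}(f\|\hat f)\le\|\hat f-f\|_2^2/B'$. Taking $N\asymp(n/\log n)^{1/(2s+1)}$ and integrating over $t$ gives the bound. The mutual information is a signed sum of the entropies of $f$ and two of its marginals, and the marginals belong to classes of the same form. ∎

### E.3 Lower bounds

Let $N$ be a power of two and $\eta=cN^{-s}$. Let $u^1,\dots,u^d\in\{\pm1\}^N$ be independent and uniform, and put $g_l=\sum_iu^l_i\phi(Nx_l-i)$. Then $\int g_l=0$ and $\int g_l^2=1$. For small $c$, the densities below belong to $\Sigma(s)$ by (2).

**Minimax bound for $Q$.** Take $N\asymp n^{1/(2s+1)}$, with $c$ small enough that $n\eta^2\le N/4$, and let
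$$f=1+\eta(g_1g_2+g_1g_3+g_2g_3).$$
Every term in the expansion of $Q(f)$ is zero or a power of $\eta$, and $\Lambda(g_1g_2,g_1g_3,g_2g_3,1)=1$. Hence $Q(f)\ge1+\eta^3$.

For an independent copy $f'$, the overlaps $w_l=\int g_lg_l'$ are independent means of $N$ uniform signs. Since $w_1w_2+w_1w_3+w_2w_3\le\sum_lw_l^2$,
$$\mathbb E\Big(\int ff'\Big)^n\le\mathbb E\exp\Big(n\eta^2\sum_lw_l^2\Big)\le(1-2n\eta^2/N)^{-3/2}\le2^{3/2}.$$
Lemma 10(a) gives the bound $cn^{-3s/(2s+1)}$.

**Polynomial-time bounds.** Let $s<d/4$, take $N\asymp n^{2/(4s+d)+\epsilon'}$ for a small $\epsilon'>0$, and let
$$f_u=1+\eta\,g_1g_2\cdots g_d.$$
Consider noisy $d$-XOR with $dN$ variables, $Cn$ equations and $\delta=\eta\|\varphi\|_\infty$. These parameters satisfy the conditions of Assumption 4 for large $n$.

Split the variables into $d$ groups of size $N$, and keep the first $n$ equations that have one variable in each group. For large $C$, there are enough of them with probability $1-o(1)$. Each retained equation specifies a uniform cell of side $1/N$ and a sign $y$. Output a point of that cell with rescaled density $1+y\varphi/\|\varphi\|_\infty$. As in Lemma 15, a polynomial-size circuit can do this up to total variation error $o(1)$.

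The outputs are i.i.d. from $f_u$ in the planted case, and uniform when $\delta=0$. So the two samples are indistinguishable, and it remains to compute the separations.

- For $Q$, choosing the perturbation in a nonempty proper subset of the four factors leaves some $g_l$ unpaired, and that term vanishes. Thus $Q(f_u)-Q(1)=\eta^4$.
- For $Q_{\rm diag}$, the difference is $\eta^4\sum_{j\ge1}\prod_l\|D_jg_l\|_2^4$. Choose $j_0\ge1$ with $D_{j_0}\phi\ne0$. The term $j=j_0+\log_2N$ equals $\eta^4\|D_{j_0}\phi\|_2^{12}$, so the difference is at least $c\eta^4$.
- For Theorem 8, $f_u$ is the average of $\prod_l(1+\zeta_l\eta^{1/d}g_l)$ over the $2^{d-1}$ sign vectors $\zeta$ with $\prod_l\zeta_l=1$. Hence $f_u\in\mathcal L(s)$ for large $n$. All its proper marginals are uniform, so the negative entropy and the mutual information both equal $\int f_u\log f_u\ge c\eta^2$. Both vanish at the uniform density.

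Lemma 10(b), applied to $-T$ in the case of entropy, now gives risk at least $cN^{-4s}$ in Theorem 7 and at least $cN^{-2s}$ in Theorem 8. Taking $\epsilon'$ small completes both proofs. ∎
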